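\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[sort,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\HV}{\mathrm{HV}}
\newcommand{\HVI}{\mathrm{HVI}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Sample Average Convergence\\
for Noisy Expected Hypervolume Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy expected hypervolume improvement (NEHVI) is a standard criterion for
choosing experiments when several objectives compete. In practice one
maximizes a Monte Carlo estimate of it built from fixed base samples. A theorem
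of Daulton, Balandat, and Bakshy states that the resulting optimal values and
maximizers converge almost surely to the true ones. We give a proof of about one
page whose only limit theorem is the scalar strong law of large numbers. The
idea is to regard the estimate as a function of the posterior mean and
covariance root, which range over a compact set of matrices. The proof needs no
box decompositions, inclusion--exclusion, or derivatives. It covers every batch
size and number of objectives, and requires only continuity of the prior mean
and covariance. It also bypasses a Lipschitz estimate in the original proof
that, as we show, can fail under the stated hypotheses.
\end{abstract}

\section{Introduction}

Experiments in engineering and the sciences are often costly, noisy, and judged
by more than one criterion. Multi-objective Bayesian optimization plans such
experiments by fitting a probabilistic model to the data and maximizing an
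acquisition function. NEHVI and its batch version $q$NEHVI, introduced by
\citet{daulton2021}, score a candidate by the volume of objective space that it
is expected to add to the region already dominated.

This expectation is estimated by averaging over $N$ posterior samples, whose
underlying randomness is frozen during the optimization. The procedure is
justified by the main theorem of \citep[Theorem~1]{daulton2021}: as
$N\to\infty$, solving the sampled problem solves the true one. The published
proof tracks how each term in an explicit formula for the hypervolume
improvement changes when the candidate moves. Neither the formula nor this
tracking turns out to be necessary.

\textbf{Contributions:} We prove the theorem from two observations. First,
changing one coordinate of one objective vector alters the improvement region
only inside a slab. Second, every posterior sample is an affine image of its
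base sample, and the affine maps that occur lie in a compact set, however
irregularly they depend on the candidate. The strong law on a finite net of
these maps then yields the result. The whole argument is in
Appendix~\ref{app:proof}. Separately, we give two examples showing why the usual
argument, with the candidate as the parameter, does not cover the theorem.

\section{Preliminaries}
\label{sec:prelim}

We maximize $M$ objectives $\bm f:\X\to\R^M$ over a nonempty set
$\X\subset\R^d$. The points $X_n=(\bm x_1,\dots,\bm x_n)$ have already been
evaluated, and $\bm x=(\bm x_{n+1},\dots,\bm x_{n+q})\in\X^q$ is a batch of
$q\ge1$ candidates. Put $p=(n+q)M$. For a vector or a matrix, $\|\cdot\|$ is
the sum of the absolute values of the entries, so that
$\|A\bm\xi\|\le\|A\|\,\|\bm\xi\|$. We write $\dist$ for Euclidean distance.

\textbf{Gaussian Process (GP) Posterior:} Let $\bm f$ have a multi-output GP
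prior with mean $\mu_0$ and covariance $k$; the outputs may be correlated. We
observe $\bm y=\bm f(X_n)+\bm\epsilon$, where
$\bm\epsilon\sim\mathcal N(\bm0,\Lambda)$ is independent of $\bm f$. The data
are fixed throughout. With $Z=(X_n,\bm x)$, the stacked vector
$\bm f(Z)\in\R^p$ has a Gaussian posterior with mean and covariance
\[
\mu(\bm x)=\mu_0(Z)+k(Z,X_n)W\bigl(\bm y-\mu_0(X_n)\bigr),\qquad
\Sigma(\bm x)=k(Z,Z)-k(Z,X_n)Wk(X_n,Z),
\]
where $W$ is the (pseudo)inverse of $k(X_n,X_n)+\Lambda$. Since $W$ does not
depend on $\bm x$, the functions $\mu$ and $\Sigma$ are continuous whenever
$\mu_0$ and $k$ are.

\textbf{Sample Average Approximation (SAA):} For each $\bm x$ choose a
\emph{root} $L(\bm x)\in\R^{p\times p}$, meaning that
$L(\bm x)L(\bm x)^T=\Sigma(\bm x)$. If $\bm\zeta\sim\mathcal N(\bm0,I_p)$, then
$\mu(\bm x)+L(\bm x)\bm\zeta$ is a posterior sample. SAA replaces an expectation
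over $\bm\zeta$ by an average over \emph{base samples}
$\bm\zeta_1,\dots,\bm\zeta_N$ that are shared by all $\bm x$.

\section{Related Work}

\citet{balandat2020} introduced SAA convergence results for Monte Carlo
acquisition functions. They apply a general theorem, credited to
\citet{homem2008}, which requires the integrand $a(\bm x,\bm\zeta)$ to satisfy
\begin{equation}
\label{eq:old}
|a(\bm x,\bm\zeta)-a(\bm x',\bm\zeta)|\le\ell(\bm\zeta)\,\|\bm x-\bm x'\|,
\qquad \E\,\ell(\bm\zeta)<\infty .
\end{equation}
This approach was carried over to expected hypervolume improvement in
\citep{daulton2020} and to NEHVI in \citep{daulton2021}. Guarantees of the same
type have since been given for other samplers \citep{maddox2021} and other
acquisition functions \citep{jiang2026}.

The closest work is the proof in \citep{daulton2021}, and we know of no later
simplification of it. That proof partitions the non-dominated region into boxes,
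quotes a bound on their number, and expands the improvement by
inclusion--exclusion over subsets of the batch. It estimates each factor of each
term, treating finite and infinite box vertices separately, and expands the
products for $M=2$, with larger $M$ handled by analogy. Bounds on the
derivatives of $\mu$ and $L$ then give \eqref{eq:old}, and the general theorem
is invoked. We use none of these steps. Moreover, the bound on the derivative of
$L$ does not follow from the hypotheses (Proposition~\ref{prop:examples}). The
trouble arises where two points coincide, which is also where
\citet[Appendix~D]{rontsis2017} found batch expected improvement to be
non-differentiable. General SAA results for discontinuous integrands exist
\citep{nguyen2026}, but rest on empirical process theory.

Our ingredients have precedents. \citet[Lemma~B.5]{wang2026} show that the
hypervolume is Lipschitz in bounded objective vectors, and Lemma~\ref{lem:slab}
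is a version of that fact for the improvement. Passing from finite nets to a
uniform law of large numbers, and from there to convergence of maximizers, is
classical \citep{jennrich1969,shapiro2009}. Taking a location vector and a scale
matrix as the parameters is customary in variational inference
\citep{domke2019}, including with fixed base samples \citep{giordano2024}. Our
contribution is to combine these so that the dependence of the root on the
candidate drops out of the problem. We prove each ingredient that we use.

\section{Background on Noisy Expected Hypervolume Improvement}

Subtracting the reference point from the objectives and the observations, we
take it to be $\bm0$. For $\bm u\in\R^M$ let
$[\bm0,\bm u]=\{\bm z:\bm0\le\bm z\le\bm u\}$, with inequalities read
coordinatewise. This box is empty if $\bm u$ has a negative coordinate. Let
$\lambda_M$ denote Lebesgue measure.

\begin{definition}
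A finite set $P\subset\R^M$ has hypervolume
$\HV(P)=\lambda_M\bigl(\bigcup_{\bm u\in P}[\bm0,\bm u]\bigr)$. A second finite
set $P'$ improves it by $\HVI(P'\mid P)=\HV(P\cup P')-\HV(P)$.
\end{definition}

Dominated points add nothing to the union, so $P$ need not be reduced to its
Pareto frontier. For $\bm v=(\bm v_1,\dots,\bm v_{n+q})\in\R^p$, the improvement
of the last $q$ vectors over the first $n$ is therefore
\[
h(\bm v)=\lambda_M\bigl(\Delta(\bm v)\bigr),\qquad
\Delta(\bm v)=\bigcup_{i>n}[\bm0,\bm v_i]\;\setminus\;
\bigcup_{i\le n}[\bm0,\bm v_i].
\]

\begin{definition}
The $q$NEHVI acquisition function and its SAA estimate are
\[
\alpha(\bm x)=\E\,h\bigl(\mu(\bm x)+L(\bm x)\bm\zeta\bigr),\qquad
\hat\alpha_N(\bm x)=\frac1N\sum_{t=1}^N
h\bigl(\mu(\bm x)+L(\bm x)\bm\zeta_t\bigr).
\]
NEHVI is the case $q=1$.
\end{definition}

These are the functions studied in \citep{daulton2021}. The cached box
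decompositions and the inclusion--exclusion formula of that paper are two exact
ways to evaluate $h$. Its conditional sampling scheme amounts to choosing a
block triangular root.

\section{Optimizing NEHVI with Arbitrary Covariance Roots}

\textbf{Convergence:} We place no regularity condition on
$\bm x\mapsto L(\bm x)$. As $\hat\alpha_N$ then need not attain its supremum, we
allow approximate maximizers as well as exact ones.

\begin{theorem}
\label{thm:saa}
Let $\X$ be compact, let the GP prior have continuous mean and covariance
functions, and let $q\ge1$. Fix any choice of roots $L(\bm x)$, and let
$\bm\zeta_1,\bm\zeta_2,\dots$ be independent $\mathcal N(\bm0,I_p)$ vectors.
Then $\alpha$ attains a finite maximum $\alpha^*$ on a nonempty set
$S^*\subseteq\X^q$. With probability one, every sequence
$\hat{\bm x}_N\in\X^q$ such that
$\hat\alpha_N(\hat{\bm x}_N)\ge\sup_{\X^q}\hat\alpha_N-\eta_N$ with
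$\eta_N\to0$ satisfies
\[
\text{(1)}\quad\hat\alpha_N(\hat{\bm x}_N)\to\alpha^*,
\qquad\qquad
\text{(2)}\quad\dist(\hat{\bm x}_N,S^*)\to0 .
\]
\end{theorem}

Theorem~1 of \citep{daulton2021}, together with its batch version, is the case
in which $\eta_N=0$ and the prior mean and covariance are continuously
differentiable. The proof is in Appendix~\ref{app:proof}. The extension to
quasi-Monte Carlo base samples noted in \citep{daulton2021} follows from the
same proof (Appendix~\ref{app:qmc}).

\textbf{Irregularity in the Candidate:} One might hope to keep $\bm x$ as the
parameter and quote a textbook uniform law for Lipschitz integrands, or for
almost surely continuous ones. The next result shows that neither applies in
general. It plays no part in the proof of Theorem~\ref{thm:saa}.

\begin{proposition}
\label{prop:examples}
Let $\X=[-1,1]$, and let two objectives have independent centered GP priors with
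the same kernel $k$. Suppose that there is one observation, at the point $0$,
with noise covariance $I_2$. Put
$a(\bm x,\bm\zeta)=h(\mu(\bm x)+L(\bm x)\bm\zeta)$.
\begin{enumerate}
\item[(a)] For the continuously differentiable kernel
$k(s,s')=e^{-|s-s'|^{3/2}}$ and $q=1$, condition \eqref{eq:old} fails for every
choice of roots.
\item[(b)] For the smooth kernel $k(s,s')=e^{-(s-s')^2/2}$, $q=2$, and Cholesky
roots, the function $a(\cdot,\bm\zeta)$ is discontinuous at $\bm x=(0,1)$ with
positive probability.
\end{enumerate}
\end{proposition}

The computations are in Appendix~\ref{app:examples}.

\section{Discussion}

Convergence of SAA for NEHVI requires only that the covariance root be bounded,
and this is automatic because its squared entries sum to $\tr\Sigma(\bm x)$. The
hypervolume enters the proof only through Lemma~\ref{lem:slab} and
$h(\bm0)=0$, so the argument applies to any other utility with these properties.

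Like the original theorem, ours is asymptotic and concerns global maximizers. It
gives no rate, and it does not describe the local optima that a gradient method
may return. For that question the regularity of the root does matter.

\clearpage
\appendix

\section{Theoretical Results}

\subsection{Convergence of the Sample Average Approximation}
\label{app:proof}

\begin{lemma}
\label{lem:slab}
If $\|\bm v\|,\|\bm w\|\le\rho$, then
$|h(\bm v)-h(\bm w)|\le\rho^{M-1}\|\bm v-\bm w\|$.
\end{lemma}

\begin{proof}
Both $\Delta(\bm v)$ and $\Delta(\bm w)$ lie in the cube $[0,\rho]^M$. Whether a
point $\bm z$ of the cube belongs to $\Delta(\bm v)$ is decided by the
comparisons $z^{(m)}\le v_i^{(m)}$. So if $\bm z$ belongs to exactly one of the
two regions, then $z^{(m)}$ lies between $v_i^{(m)}$ and $w_i^{(m)}$ for some
$(i,m)$. This confines $\bm z$ to a slab of volume at most
$\rho^{M-1}|v_i^{(m)}-w_i^{(m)}|$. Sum over $(i,m)$.
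\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saa}]
Write $\bm\xi=(1,\bm\zeta)$ and $\bm\xi_t=(1,\bm\zeta_t)$. For a matrix
$A\in\R^{p\times(p+1)}$ define
\[
G(A)=\E\,h(A\bm\xi),\qquad G_N(A)=\frac1N\sum_{t=1}^N h(A\bm\xi_t).
\]
At $A=[\mu(\bm x),L(\bm x)]$ these equal $\alpha(\bm x)$ and
$\hat\alpha_N(\bm x)$.

\emph{Step 1: a compact parameter set.} Pair each candidate with \emph{all} of
its roots:
\[
\Theta=\bigl\{(\bm x,[\mu(\bm x),C]):\ \bm x\in\X^q,\ C\in\R^{p\times p},\
CC^T=\Sigma(\bm x)\bigr\}.
\]
As $\mu$ and $\Sigma$ are continuous on the compact set $\X^q$, the set $\Theta$
is closed. It is also bounded, because $\sum_{i,j}C_{ij}^2=\tr\Sigma(\bm x)$.
Thus $\Theta$ is compact, and its matrices lie in some ball
$\mathcal B=\{A:\|A\|\le R\}$. For $(\bm x,A)\in\Theta$ we have
$A\bm\xi\sim\mathcal N(\mu(\bm x),\Sigma(\bm x))$, and so
\begin{equation}
\label{eq:lift}
G(A)=\alpha(\bm x)\qquad\text{for all }(\bm x,A)\in\Theta .
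\end{equation}

\emph{Step 2: uniform convergence.} For $A,A'\in\mathcal B$,
Lemma~\ref{lem:slab} with $\rho=R\|\bm\xi\|$ gives
\[
|h(A\bm\xi)-h(A'\bm\xi)|\le\ell(\bm\xi)\,\|A-A'\|,\qquad
\ell(\bm\xi)=R^{M-1}\|\bm\xi\|^M .
\]
The Gaussian moment $c=\E\,\ell(\bm\xi)$ is finite. Taking $A'=0$ and using
$h(\bm0)=0$ shows that $h(A\bm\xi)$ is integrable. On $\mathcal B$, the function
$G$ is therefore $c$-Lipschitz, and $G_N$ is $c_N$-Lipschitz with
$c_N=\frac1N\sum_{t=1}^N\ell(\bm\xi_t)$. For each integer $j\ge1$ choose a
finite set $F_j\subset\mathcal B$ that comes within $1/j$ of every point of
$\mathcal B$. Then
\[
e_N:=\sup_{\X^q}|\hat\alpha_N-\alpha|
\;\le\;\sup_{\mathcal B}|G_N-G|
\;\le\;\max_{F_j}|G_N-G|+\frac{c_N+c}{j}.
\]
By the strong law of large numbers, with probability one $c_N\to c$ and
$G_N\to G$ at every point of the countable set $\bigcup_jF_j$. Fix an outcome in
this event. Then $\limsup_N e_N\le2c/j$ for every $j$, so $e_N\to0$.

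\emph{Step 3: maximizers.} The continuous function $(\bm x,A)\mapsto G(A)$
attains its maximum on $\Theta$. By \eqref{eq:lift}, $\alpha$ attains its
maximum $\alpha^*$ at some $\bm x^*$. Now
\[
\alpha^*-e_N-\eta_N
\;\le\;\hat\alpha_N(\bm x^*)-\eta_N
\;\le\;\hat\alpha_N(\hat{\bm x}_N)
\;\le\;\alpha(\hat{\bm x}_N)+e_N
\;\le\;\alpha^*+e_N .
\]
This proves claim (1) and shows that $\alpha(\hat{\bm x}_N)\to\alpha^*$. Given
$\varepsilon>0$, the pairs $(\bm x,A)\in\Theta$ with
$\dist(\bm x,S^*)\ge\varepsilon$ form a compact set. On it $G(A)<\alpha^*$ by
\eqref{eq:lift}, and hence $G(A)\le\alpha^*-\delta$ for some $\delta>0$. Since
$\alpha(\hat{\bm x}_N)>\alpha^*-\delta$ for large $N$, we eventually have
$\dist(\hat{\bm x}_N,S^*)<\varepsilon$. This proves claim (2).
\end{proof}

\subsection{Quasi-Monte Carlo Samples and Greedy Batch Selection}
\label{app:qmc}

Independence of the base samples was used only to obtain the strong law for
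countably many functions of $\bm\zeta$. Each is bounded by a multiple of
$(1+\|\bm\zeta\|)^M$ and is therefore square integrable.
\citet[Theorem~3]{owen2020} prove the following. Let $\bm u_1,\bm u_2,\dots$ be
a nested uniform scramble of a $(\tau,p)$-sequence in base $b$ with bounded gain
coefficients, such as a Sobol' sequence. Then
$\frac1N\sum_{t=1}^N g(\bm u_t)\to\int g$ almost surely for each
$g\in L^2([0,1]^p)$. Hence Theorem~\ref{thm:saa} also holds for
$\bm\zeta_t=\Phi^{-1}(\bm u_t)$, where the standard normal quantile function
$\Phi^{-1}$ acts coordinatewise.

Likewise, $\X^q$ may be replaced throughout by any nonempty compact subset of
it. Holding the first $q-1$ candidates fixed gives the theorem for a step of
sequential greedy selection.

\section{Irregularity of the Integrand in the Candidate}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In both parts $k(s,s)=1$, and $\bm U=\bm f(0)$ has a nondegenerate Gaussian
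posterior on $\R^2$. The residual process $\bm f(s)-k(s,0)\bm U$ is independent
of $\bm U$ and of the observation. Its two coordinates are independent, each
with covariance $\gamma(s,s')=k(s,s')-k(s,0)k(0,s')$. Below, $\bm\beta$ and
$\bm\omega$ are $\mathcal N(\bm0,I_2)$ vectors, independent of each other and of
$\bm U$.

(a) The kernel is positive semidefinite because $e^{-|s|^{3/2}}$ is the
characteristic function of a symmetric stable law. We have
$\alpha(s)=\E\,h(\bm U,\bm V_s)$ with
$\bm V_s=k(s,0)\bm U+\sqrt{\gamma(s,s)}\,\bm\beta$. In particular $\alpha(0)=0$.
As $s\downarrow0$,
\[
1-k(s,0)\sim s^{3/2},\qquad \gamma(s,s)\sim2s^{3/2},\qquad\text{so}\qquad
s^{-3/4}(\bm V_s-\bm U)\to\sqrt2\,\bm\beta .
\]
The event that $U^{(1)}$, $U^{(2)}$, and $\beta^{(1)}$ are all positive has
positive probability. On it, $\Delta(\bm U,\bm V_s)$ contains the rectangle
$(U^{(1)},V_s^{(1)}]\times[0,V_s^{(2)}]$, and therefore
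\[
\liminf_{s\downarrow0}s^{-3/4}h(\bm U,\bm V_s)
\ge\sqrt2\,\beta^{(1)}U^{(2)}>0 .
\]
Since $h\ge0$, Fatou's lemma gives $\liminf_{s\downarrow0}s^{-3/4}\alpha(s)>0$.
So $\alpha$ is not Lipschitz, whereas taking expectations in \eqref{eq:old}
would make it so.

(b) Here $\gamma(s,s')=e^{-(s^2+s'^2)/2}(e^{ss'}-1)$. For the batch $(s,1)$ with
$0<|s|<1$, the posterior covariance is positive definite. Its Cholesky factor
produces the following samples at $0$, $s$, and $1$:
\[
\bm U,\qquad
e^{-s^2/2}\bm U+\sqrt{\gamma(s,s)}\,\bm\beta,\qquad
e^{-1/2}\bm U+b(s)\bm\beta+\sqrt{\gamma(1,1)-b(s)^2}\,\bm\omega .
\]
The first block of $\bm\zeta$ determines $\bm U$, the other two blocks are
$\bm\beta$ and $\bm\omega$, and
\[
b(s)=\frac{\gamma(s,1)}{\sqrt{\gamma(s,s)}}
=e^{-1/2}\,\frac{e^s-1}{\sqrt{e^{s^2}-1}}
\;\longrightarrow\;\pm e^{-1/2}\qquad\text{as }s\to0^\pm .
\]
By continuity of $h$, the one-sided limits of $a((s,1),\bm\zeta)$ are
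$h(\bm U,\bm U,\bm V_\pm)$, where
\[
\bm V_\pm=e^{-1/2}(\bm U\pm\bm\beta)+\sqrt{1-2/e}\;\bm\omega .
\]
The Gaussian vector $(\bm U,\bm V_-,\bm V_+)$ is nondegenerate, so
$\bm0<\bm U<\bm V_-<\bm V_+$ holds coordinatewise with positive probability. On
this event the two limits are $V_\pm^{(1)}V_\pm^{(2)}-U^{(1)}U^{(2)}$, and they
differ. No choice of root at $(0,1)$ can restore continuity.
\end{proof}

\end{document}
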